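# A Short Proof of a Corrected Gu–Kong Theorem on Stochastic Approximation with Markov Chain Monte-Carlo

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gu and Kong (1998) state that, under moment, ergodicity and continuity conditions, their algorithm converges whenever its iterates are bounded and return infinitely often to a compact part of a domain of attraction. We show that this statement is false as printed, and give a short proof of a sharp correction. We take the equilibrium to be asymptotically stable, read continuity of the kernels in weighted total variation, and read boundedness as confinement to a compact set of parameters. Under their hypotheses the algorithm then converges, almost surely, if and only if its parameter increments tend to zero. This extra requirement is automatic when the sampler has bounded moments. The proof conditions a fixed number of steps into the past and applies Doob's inequality. It needs no Poisson equation, no Lyapunov function for the mean dynamics and no monotonicity of the step sizes.

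AMS subject classification. Primary 62L20; secondary 60J22, 65C05.

Other Keywords: Incomplete data, Markov chain Monte-Carlo, Martingale, Stochastic approximation.

## 1 Introduction.

Suppose that an estimate $\hat\theta$ is defined as a root of
$$h(\theta)=\int H(\theta,x)\,\pi_\theta(dx),$$
where $H$ is a complete-data estimating function and $\pi_\theta$ is the law of the complete data given the observations. Often $\pi_\theta$ is available only as the invariant law of a Markov kernel $\Pi_\theta$. For this situation Gu and Kong [1] introduced a Robbins–Monro ([2]) procedure which alternates between running the chain and moving $\theta$.

Their convergence theorem, Theorem 1 of [1], is obtained by checking the assumptions of a theorem of Benveniste, Métivier and Priouret [3]. The work behind that route is considerable. One solves a Poisson equation for each $\theta$, proves that the solution is regular in $\theta$, sums the noise by parts, and inserts the result into a Lyapunov function. The later treatments [4], [5] and [6] also rest on the Poisson equation, as does the streamlined account of uniformly ergodic adaptive chains in [7]. Other general routes use occupation measures ([8]) or perturbation methods ([9]).

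There is also a difficulty with the statement itself. The conditions of [1] control the chain when $\theta$ is fixed. They allow large moves of $\theta$ and large values of the chain to sustain each other forever, and in this way the printed theorem fails.

This paper identifies exactly the runs on which the conclusion of [1] holds, by a direct argument. Section 2 gives the algorithm and the conditions, Section 3 the counterexamples, and Section 4 the corrected theorem. The whole proof is in the Appendix.

Several ingredients are borrowed. Comparison with a chain whose parameter is held fixed is used in [9] and by Roberts and Rosenthal [10]. Conditioning several steps back underlies the mixingale arguments of [11] and [12] and the finite-time bounds of [13]. Stopping at the first large increment, and asking that the chain be bounded at the return times, go back to Part II of [3]; see also [4]. Lemma 3 is a form of the Kushner–Clark lemma ([14]), and (12) is a lock-in estimate in the sense of [15] and [6]. The step we have not found elsewhere is (11), which reduces the bias of an unbounded chain to a small constant plus martingale terms.

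## 2 The Algorithm and Its Conditions.

Let $\Theta\subset R^d$ be open and let the state space $E$ be an open subset of a Euclidean space. Let $H(\theta,x)$ and $I(\theta,x)$ be measurable, with values in $R^d$ and in the $d\times d$ matrices respectively. Put $G(\theta)=\int I(\theta,x)\pi_\theta(dx)$.

Fix $m\ge1$, step sizes $\gamma_k>0$ and initial values $\theta_0,\Gamma_0,X_0$. Iteration $k$ runs the chain $\Pi_{\theta_{k-1}}$ for $m$ steps from $X_{k-1}$, producing $X_{k,1},\dots,X_{k,m}$. It then sets $X_k=X_{k,m}$ and
$$
\Gamma_k=\Gamma_{k-1}+\frac{\gamma_k}{m}\sum_{i=1}^m\{I(\theta_{k-1},X_{k,i})-\Gamma_{k-1}\},\qquad
\theta_k=\theta_{k-1}+\frac{\gamma_k}{m}\,\Gamma_k^{-1}\sum_{i=1}^mH(\theta_{k-1},X_{k,i}).\tag{1}
$$
Write $z_k=(\theta_k,\Gamma_k)$ and $\mathcal O=\{(\theta,\Gamma):\theta\in\Theta,\ \det\Gamma\ne0\}$. The algorithm stops if (1) fails to define a point of $\mathcal O$. Every event below that concerns the whole sequence is understood to include that it never stops.

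**Conditions on the step sizes:**

(C.1) $\sum_k\gamma_k=\infty$.

(C.2) $\sum_k\gamma_k^2<\infty$.

The other conditions are imposed for every compact $Q\subset\Theta$ and all $\theta,\theta'\in Q$. Their exponents and constants may depend on $Q$, and we keep the numbering of [1]. There $q$ is a sufficiently large exponent; here any $q\ge2p+2$ will do, with $p$ as in (C.7). Put $V(x)=1+|x|^q$. For a signed measure $\mu$ and a signed kernel $P$, let
$$\|\mu\|_V=\int V\,d|\mu|,\qquad \|P\|=\sup_x\|P(x,\cdot)\|_V/V(x).$$
The second norm is submultiplicative. We also regard $\pi_\theta$ as a kernel that does not depend on $x$.

**Conditions on the kernels:**

(C.3) $\|\Pi_\theta^k\|\le C_1$ for all $k\ge0$.

(C.4) $\|\Pi_\theta^k-\pi_\theta\|\to0$ as $k\to\infty$, for each $\theta$.

(C.5) $\|\Pi_\theta-\Pi_{\theta'}\|\le C_2|\theta-\theta'|$ and $\|\pi_\theta-\pi_{\theta'}\|_V\le C_3|\theta-\theta'|$.

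**Conditions on $H$ and $I$:**

(C.7) For some $p,\lambda>0$,
$$|H(\theta,x)|\le C(1+|x|^{p+1}),\qquad |H(\theta,x)-H(\theta',x)|\le C|\theta-\theta'|^{\lambda}(1+|x|^{p+1}),$$
and likewise for $I$.

Gu and Kong also require $\lambda>1/2$ and two Lipschitz conditions in $x$, none of which we need. The Lipschitz conditions are their (C.6) and the remaining part of their (C.7):
$$
\begin{aligned}
\Big|\int(1+|y|^{q+1})\{\Pi_\theta(x_1,dy)-\Pi_\theta(x_2,dy)\}\Big|&\le C|x_1-x_2|(1+|x_1|^q+|x_2|^q),\\
|H(\theta,x_1)-H(\theta,x_2)|+|I(\theta,x_1)-I(\theta,x_2)|&\le C|x_1-x_2|(1+|x_1|^p+|x_2|^p).
\end{aligned}\tag{2}
$$
In [1], (C.5) is printed with the absolute value outside the integral. Their Lemma 2 draws a total variation bound from it, so we read it as above. Example 2 shows that the literal reading cannot suffice.

**The mean dynamics.** The ODE attached to (1) is
$$\dot z=b(z),\qquad b(\theta,\Gamma)=\big(\Gamma^{-1}h(\theta),\ G(\theta)-\Gamma\big),\qquad z\in\mathcal O,\tag{3}$$
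with equilibrium $z^*=(\hat\theta,G(\hat\theta))\in\mathcal O$. Let $D$ be the set of points from which every maximal forward solution is global and tends to $z^*$. Any domain of attraction in the sense of [1] is contained in $D$.

We take $z^*$ to be *asymptotically stable*. This means that $D$ contains a neighborhood of $z^*$, and that all solutions starting close enough to $z^*$ remain in any prescribed neighborhood of it. The proof in [1] uses this property when it invokes the Lyapunov condition (A.7) of [3].

The property is automatic when $G(\hat\theta)=-h'(\hat\theta)$, as for the choice of $I$ recommended in [1]. In that case $\Gamma^{-1}h(\theta)=-(\theta-\hat\theta)+o(|\theta-\hat\theta|)$ as $z\to z^*$. Hence near $z^*$ the distance $|\theta(t)-\hat\theta|$ decreases exponentially, while $\Gamma(t)=e^{-t}\Gamma(0)+\int_0^te^{s-t}G(\theta(s))\,ds$.

## 3 Two Counterexamples.

Theorem 1 of [1] asserts that $z_k\to z^*$ almost surely if, almost surely, $\{z_k\}$ is bounded and lies infinitely often in a compact subset of the domain of attraction.

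In both examples $d=m=1$, $\Theta=R$, $\gamma_k=1/(k+1)$, $I\equiv1$ and $\Gamma_0=1$, so that $\Gamma_k\equiv1$. In both, $h(\theta)=-\theta$. Thus $G=-h'$, and $z^*=(0,1)$ is asymptotically stable and attracts the invariant half-plane $\Gamma>0$.

**Example 1.** Let $J=(-\frac14,\frac14)$, let $J_j=(-2)^j+J$ for $j\ge0$, and let $E$ be the union of all these intervals. Define
$$H(\theta,x)=-\theta\ \text{ on }J,\qquad H(\theta,x)=(-1)^j(2j+1)-\theta\ \text{ on }J_j.$$
Put $\varphi(u)=\min\{\max(u,0),1\}$. From $J_j$, with probability $\varphi((-1)^j\theta)$, the chain climbs to a uniform point of $J_{j+1}$. Otherwise, and always from $J$, it moves to a uniform point of $J$.

For fixed $\theta$ two successive climbs are impossible, since $\varphi(\theta)\varphi(-\theta)=0$. So for every $k\ge2$, $\Pi_\theta^k(x,\cdot)=\pi_\theta$ is the uniform law on $J$. One step multiplies $V$ by at most a constant, and $\varphi$ is Lipschitz. Hence (C.3)–(C.5) hold for every $q$. Condition (C.7) holds with $p=\lambda=1$.

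Both $\Pi_\theta(x,\cdot)$ and $H(\theta,x)$ are constant in $x$ on each interval, and points of different intervals satisfy $1+|x_1|+|x_2|\le C|x_1-x_2|$. Hence (2) holds, even with the absolute value inside the integral.

Now start from $\theta_0=1$ and $X_0\in J_0$. If $X_{k-1}\in J_{k-1}$ and $\theta_{k-1}=(-1)^{k-1}$, then $X_k\in J_k$ with probability one, and
$$\theta_k=(-1)^{k-1}+\frac{(-1)^k(2k+2)}{k+1}=(-1)^k.$$
The iterates alternate forever between two points of the domain of attraction. All hypotheses of Theorem 1 of [1] hold, under either reading of (C.5) and (C.6), and its conclusion fails almost surely.

**Example 2.** Let $E=(-2,-1)\cup(1,2)$ and $H(\theta,x)=\operatorname{sgn}x-\theta$. At each step draw $|x|$ afresh, uniformly on $(1,2)$. Reverse the sign with probability $\frac12\min\{(1-\theta)^2,1\}$ if $\theta\ne1$, and with probability $\frac12$ if $\theta=1$.

Conditions (C.3), (C.4), (C.7) and (2) hold. So does the literal (C.5), because integrals of $1+|y|^q$ do not depend on $\theta$. Start from $\theta_0=0$ and $X_0>0$. Then $|\theta_k|\le1$ and $\theta_k-\theta_{k-1}\to0$. But with probability $\prod_{k\ge1}(1-\frac1{2k^2})>0$ the sign never changes, and $\theta_k=k/(k+1)\to1\ne\hat\theta$.

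## 4 Convergence Theorem.

**Theorem 1** *Assume (C.1)–(C.5) and (C.7) as stated in Section 2, and let $z^*$ be asymptotically stable. Then the following three events coincide up to sets of probability zero.*

*(a) $\theta_k\to\hat\theta$ and $\Gamma_k\to G(\hat\theta)$.*

*(b) $\{\theta_k\}$ stays in a compact subset of $\Theta$, $\{z_k\}$ lies infinitely often in a compact subset of $D$, and $\theta_k-\theta_{k-1}\to0$.*

*(c) For some compact $K\subset D$ and some $R<\infty$, infinitely many $k$ satisfy both $z_k\in K$ and $|X_k|\le R$.*

*The requirement $\theta_k-\theta_{k-1}\to0$ may be dropped from (b) if, for every compact $Q\subset\Theta$ and the corresponding $V$,*
$$\sup_k\mathbb E\big[V(X_k)\,1\{\theta_0,\dots,\theta_k\in Q\}\big]<\infty.\tag{4}$$

The compact sets in (b) and (c), and the number $R$, may depend on the sample point. The implication from (b) to (a) is the theorem of Gu and Kong with one added requirement. That requirement follows from their conclusion, so it excludes no run on which their conclusion is true. Criterion (c) assumes no boundedness of the iterates.

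Condition (4) holds if $E$ is bounded. It also holds if $\Pi_\theta V\le\alpha V+C$ for $\theta\in Q$, with $\alpha<1$.

The independence sampler used for the logistic model in [1] satisfies such an inequality in each coordinate. It has a fixed proposal law $\nu$ with all moments, and a weight $w_\theta$ that is continuous in $\theta$ with $0<w_\theta\le1$. From any state it therefore accepts with probability at least $a=\inf_Q\int w_\theta\,d\nu>0$. Consequently $\int|y|^q\,\Pi_\theta(x,dy)\le(1-a)|x|^q+\int|y|^q\nu(dy)$, and (4) follows. So the correction does not affect that application.

The proof of Theorem 1 is given in the Appendix.

## 5 Some Concluding Remarks.

The saving comes from asking less of the noise. The Poisson equation shows that the weighted noise series converges. An asymptotically stable ODE tolerates a small persistent bias, so it is enough to bound the noise over an interval by a small constant plus a small multiple of its length. One fixed lag achieves this.

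As a result, Lemma 2 of [1], the regularity theory of the Poisson equation and the summation by parts all disappear. So do the Lipschitz conditions (2) and the restriction $\lambda>1/2$, and no regularity of $\{\gamma_k\}$ is needed beyond (C.1) and (C.2).

Like the theorem of [1], Theorem 1 gives no rate, and it does not assert that the returns to $D$ take place.

## Appendix: Proof of Theorem 1.

Fix a compact $Q\subset\Theta$ with its function $V$. Put $W=V^{1/2}$ and $c=\sup_Q\int V\,d\pi_\theta$. By (C.3) and (C.4), $c\le C_1V(x)<\infty$ for any $x$. Let
$$F(z,x)=\big(\Gamma^{-1}H(\theta,x),\ I(\theta,x)-\Gamma\big),\qquad\text{so that}\quad b(z)=\int F(z,x)\,\pi_\theta(dx).$$
Let $S\subset\mathcal O$ be a compact set whose $\theta$-components lie in $Q$. Since $q\ge2p+2$, (C.7) gives a constant $\beta$ and a modulus of continuity $\omega$ such that, on $S$,
$$|F(z,x)|\le\beta W(x),\qquad|F(z,x)-F(z',x)|\le\omega(|z-z'|)W(x).\tag{5}$$
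With (C.5), this shows that $b$ is continuous.

Put $\Delta_k=(\gamma_k/m)\sum_iW(X_{k,i})$. If $z_{k-1}\in S$, then $|\Gamma_k-\Gamma_{k-1}|\le\beta\Delta_k$. If also $\Delta_k$ is below a threshold depending on $S$, then $\Gamma_k$ is invertible and $|\Gamma_k^{-1}-\Gamma_{k-1}^{-1}|\le C\Delta_k$. Under these two conditions,
$$|z_k-z_{k-1}|\le C\Delta_k,\qquad\Big|z_k-z_{k-1}-\frac{\gamma_k}m\sum_{i=1}^mF(z_{k-1},X_{k,i})\Big|\le C\Delta_k^2.\tag{6}$$

Consider a process $(\vartheta_t,Y_t)_{t\ge0}$ in $Q\times E$, adapted to a filtration $(\mathcal F_t)$, with $Y_0=x$ nonrandom. Call it *$\delta$-slow* if $|\vartheta_{t+1}-\vartheta_t|\le\delta$ and the law of $Y_{t+1}$ given $\mathcal F_t$ is $\Pi_{\vartheta_t}(Y_t,\cdot)$. Write $V_t=V(Y_t)$, $W_t=W(Y_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$.

**Lemma 1** *For $0<\varepsilon\le\frac12$ there are $N\ge1$, $\delta>0$ and $C$ such that, for every $\delta$-slow process, the law $\mu_t$ of $Y_{t+N}$ given $\mathcal F_t$ satisfies $\|\mu_t-\pi_{\vartheta_t}\|_W\le\varepsilon W_t$, and*
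$$\mathbb EV_t\le v_t:=C\{1+2^{-t/N}V(x)\}.\tag{7}$$

*Proof.* The functions $e_j(\theta)=\|\Pi_\theta^j-\pi_\theta\|$ are continuous on $Q$ and tend to zero pointwise. Also $e_{i+j}\le C_1e_j$, because $\Pi_\theta^{i+j}-\pi_\theta=\Pi_\theta^i(\Pi_\theta^j-\pi_\theta)$. Finitely many of the relatively open sets $\{C_1e_j<\varepsilon^2/4\}$ cover $Q$. So $e_N\le\varepsilon^2/4$ on $Q$ for some $N$.

With $P=\Pi_{\vartheta_t}$, telescoping gives
$$\mu_t-P^N(Y_t,\cdot)=\sum_{i=0}^{N-1}\mathbb E_t\big[\{(\Pi_{\vartheta_{t+i}}-P)P^{N-1-i}\}(Y_{t+i},\cdot)\big].$$
Since $\mathbb E_tV_{t+i}\le C_1^iV_t$, the right side has $V$-norm at most $N^2C_2C_1^N\delta V_t$. For small $\delta$ we obtain $\|\mu_t-\pi_{\vartheta_t}\|_V\le\varepsilon^2V_t/2$.

The first claim follows by Cauchy–Schwarz, as $|\mu_t-\pi_{\vartheta_t}|$ has mass at most 2. The second follows from $\mathbb EV_{t+N}\le c+\frac12\mathbb EV_t$, together with $\mathbb EV_t\le C_1^NV(x)$ for $t<N$. ∎

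**Lemma 2** *For $\eta>0$ there are $\delta>0$, $\rho\in(0,1)$ and $C$ with the following property. Let $(\vartheta_t,Y_t)$ be $\delta$-slow. Let $\zeta_t\in S$ be adapted, with $\theta$-component $\vartheta_t$ and $|\zeta_{t+1}-\zeta_t|\le\delta$. Put $\xi_t=F(\zeta_{t-1},Y_t)-b(\zeta_{t-1})$. Then for any nonrandom, square summable $a_t\ge0$ there is a random variable $M\ge0$ such that*
$$\Big|\sum_{s<t\le l}a_t\xi_t\Big|\le M+\eta\sum_{s<t\le l}a_t\qquad\text{for all }0\le s\le l,\tag{8}$$
$$\mathbb E\Big[M^2+\sum_{t\ge1}a_t^2V_t\Big]\le C\sum_{t\ge1}a_t^2\{1+\rho^tV(x)\}.\tag{9}$$

*Proof.* Apply Lemma 1 with $\beta\varepsilon\le\eta/(4c)$. After decreasing $\delta$, we have for $t\ge N$
$$\mathbb E_{t-N}W_t\le c+\tfrac12W_{t-N},\qquad|\mathbb E_{t-N}\xi_t|\le\frac\eta{2c}W_{t-N}.\tag{10}$$
The first inequality is immediate from Lemma 1. For the second, replace $\zeta_{t-1}$ by $\zeta_{t-N}$ in $\xi_t$. The conditional mean then has norm at most $\beta\varepsilon W_{t-N}$. By (5) and the uniform continuity of $b$ on $S$, the replacement changes $\xi_t$ by at most $o(1)W_t$ as $\delta\to0$. Since $\mathbb E_{t-N}W_t\le(c+1)W_{t-N}$, (10) follows.

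Set $W_t=0$ for $t<0$ and $\xi_t=0$ for $t\le0$. For $U=W$ or $U=\xi$, define $U_t^\circ=U_t-\mathbb E_{t-N}U_t$ if $t\ge N$, and $U_t^\circ=U_t$ otherwise. By (10), $W_t\le c+W_t^\circ+\frac12W_{t-N}$ for all integers $t$. Iterate this and use the second part of (10):
$$|\xi_t-\xi_t^\circ|\le\frac\eta{2c}W_{t-N}\le\eta+\frac\eta c\sum_{j\ge1}2^{-j}W^\circ_{t-jN}.\tag{11}$$
The last sum has finitely many nonzero terms. Multiplying by $a_t$ and summing gives (8) with $M=M_0+(\eta/c)\sum_{j\ge1}2^{-j}M_j$, where
$$M_0=\sup_{s\le l}\Big|\sum_{s<t\le l}a_t\xi_t^\circ\Big|,\qquad M_j=\sup_{s\le l}\Big|\sum_{s<t\le l}a_tW_{t-jN}^\circ\Big|.$$

Split each of these sums according to the residue of $t$ modulo $N$. Within a residue class the partial sums form a martingale. By (7), $\mathbb E|\xi_t^\circ|^2\le Cv_t$ and $\mathbb E(W^\circ_{t-jN})^2\le2^jv_t$. Doob's $L^2$ inequality, applied to each class, gives
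$$\mathbb EM_j^2\le CN2^j\sum_ta_t^2v_t\qquad(j\ge0).$$
Since $\sum_j2^{-j}2^{j/2}<\infty$, Minkowski's inequality and (7) give (9) with $\rho=2^{-1/N}$. ∎

The next lemma is deterministic. It uses Kamke's theorem on continuous dependence ([16], Chapter II, Theorem 3.2), which says the following for continuous $b$. If $u_n$ are maximal solutions of (3) with $u_n(0)\to z\in\mathcal O$, then a subsequence converges to some maximal solution from $z$, uniformly on each compact interval on which that solution exists.

**Lemma 3** *The set $D$ is open. Every compact $K\subset D$ lies in a compact $S\subset\mathcal O$ such that, for each $\varepsilon>0$, there are $\eta,T>0$ with the following property. Suppose that $0=\tau_0<\dots<\tau_l$ have gaps at most $\eta$, that $y_0\in K$ and $y_1,\dots,y_{l-1}\in S$, and that*
$$\Big|y_k-y_j-\sum_{j<i\le k}(\tau_i-\tau_{i-1})b(y_{i-1})\Big|\le\eta(1+\tau_k-\tau_j)\qquad(0\le j\le k\le l).$$
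*Then $y_l\in S$. If $\tau_l\ge T$, then also $|y_l-z^*|\le\varepsilon$.*

*Proof.* Let $u_n$ be maximal solutions with $u_n(0)\to z\in D$, and let $U\subset D$ be a closed ball about $z^*$. By Kamke's theorem and stability, there are a time $t_0$ and a subsequence that converges uniformly to a solution on $[0,t_0]$ and stays in $U$ after $t_0$. It follows that $D$ is open. It also follows that the solutions from a compact subset of $D$ stay in a compact subset of $\mathcal O$ and tend to $z^*$ uniformly.

Enlarge $K$ to contain a ball about $z^*$. Choose $r>0$ smaller than the radius of this ball, and a compact $S\subset\mathcal O$ containing the $r$-neighborhood of all solutions from $K$. We may assume $\varepsilon\le r$. Choose $T$ so that these solutions are within $\varepsilon/2$ of $z^*$ from time $T$ on.

We claim that, if $\eta\le T$ is small enough and $\tau_l\le3T$, then $|y_l-u(\tau_l)|\le\varepsilon/2$ for some solution $u$ from $K$. Otherwise take counterexamples with $\eta\to0$. Let $y(t)=y_i$ on $[\tau_i,\tau_{i+1})$ and $y(\tau_l)=y_l$. The functions $y_0+\int_0^{t\wedge\tau_l}b(y(s))\,ds$ are uniformly Lipschitz, and are within $O(\eta)$ of $y(t)$ on $[0,\tau_l]$. By the Arzelà–Ascoli theorem, along a subsequence $\tau_l\to\tau$ and these functions converge uniformly. On $[0,\tau]$ the limit solves (3), so it extends to a solution $u$ from $K$. Then $y_l-u(\tau_l)\to0$, a contradiction.

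This proves the lemma when $\tau_l\le3T$. A longer sequence can be cut into pieces of duration between $T$ and $3T$. By induction each piece ends within $\varepsilon$ of $z^*$, so the next one starts in $K$. ∎

**Proof of Theorem 1.** Fix a compact $K\subset D$ and $\varepsilon>0$, and take $S$ and $\eta$ from Lemma 3. Let $Q\subset\Theta$ be any compact set containing the $\theta$-components of $S$, and take $\delta,\rho$ from Lemma 2. Since $D$ and $\Theta$ are open, countably many choices of $K,\varepsilon,Q$ will suffice.

Let $A$ be the event that $|z_k-z^*|\le\varepsilon$ for all large $k$, and let $\mathcal G_n$ be the history of the first $n$ iterations. We show that, for all large $n$,
$$\Pr(A^c\mid\mathcal G_n)\le C\{r_n+s_nV(X_n)\}\quad\text{on }\{z_n\in K\},\tag{12}$$
where $r_n=\sum_{j\ge1}\gamma_{n+j}^2$ and $s_n=\sum_{j\ge1}\rho^j\gamma_{n+j}^2$. By (C.2), $r_n\to0$ and $\sum_ns_n<\infty$.

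Take $n$ so large that $\gamma_k\le\eta$ for $k>n$, and condition on $\mathcal G_n$ with $z_n\in K$. Modify the run as follows. At the first update that is undefined, leaves $S$ or has size greater than $\delta$, discard that update, freeze the parameter forever, and go on sampling. The modified run agrees with the true one unless it freezes.

List its samples as $Y_0=X_n,Y_1,Y_2,\dots$, and put $\zeta_t=z_{n+\lfloor t/m\rfloor}$ and $a_t=\gamma_{n+\lceil t/m\rceil}/m$. Lemma 2 applies. With $L=\sum_ta_t^2V_t$, Cauchy–Schwarz gives $\sum_{k>n}\Delta_k^2\le mL$.

Suppose $M^2+L\le\kappa$, where $\kappa>0$ is a small constant independent of $n$. Assume that the run has not frozen before iteration $k$. By (6), the proposed $z_k$ is defined and is within $\delta$ of $z_{k-1}$. By (6) and (8), for $n\le j\le l\le k$,
$$\Big|z_l-z_j-\sum_{j<i\le l}\gamma_ib(z_{i-1})\Big|\le M+CmL+\eta\sum_{j<i\le l}\gamma_i\le\eta\Big(1+\sum_{j<i\le l}\gamma_i\Big).$$
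Lemma 3 now gives $z_k\in S$. By induction the run never freezes, and by Lemma 3 and (C.1) the event $A$ occurs. Markov's inequality and (9) prove (12).

By Lévy's zero-one law, the left side of (12) tends almost surely to the indicator of $A^c$. Therefore, almost surely,
$$A\text{ occurs if }z_n\in K\text{ and }s_nV(X_n)\to0\text{ along some subsequence.}\tag{13}$$

*(c) implies (a).* This follows from (13), because $s_n\to0$ and $\varepsilon$ is arbitrary.

*(b) implies (a).* Let $B_n$ be the event that $\theta_k\in Q$ and $|\theta_{k+1}-\theta_k|\le\delta$ for all $k\ge n$. Freezing $\theta$ at the first violation produces a $\delta$-slow process, so (7) gives
$$\sup_{k\ge n}\mathbb E[V(X_k)1_{B_n}\mid\mathcal G_n]<\infty.\tag{14}$$
Hence $\sum_ks_kV(X_k)<\infty$ almost surely on $B_n$. On (b), for large enough $K$ and $Q$, the set $K$ is visited infinitely often and some $B_n$ occurs. So (13) applies.

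Under (4), the same series converges almost surely on the event that every $\theta_k$ lies in $Q$. This proves the last assertion of the theorem.

*(a) implies (b) and (c).* Since $D$ contains a closed ball about $z^*$, (a) implies (b), and so some $B_n$ occurs for some $Q$. By (14) and Fatou's lemma, $\liminf_kV(X_k)<\infty$ almost surely on $B_n$. As $z_k$ eventually lies in that ball, (c) follows. ∎
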